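# A Short Uniqueness Proof for the Compressor Location on a Single Pipe

Claude

*Autonomous unpublished manuscript*

**Abstract.** The position of a compressor on a gas pipe determines how much compression is needed to respect the pressure bounds. If the demand is random, choosing this position is an optimization problem with a probabilistic constraint.

For stationary flow in a single pipe, with inlet pressure within the bounds, Gugat, Schuster and Sokolowski proved that the optimum is unique if the problem is feasible, compression is necessary, the load is Gaussian and the probability level exceeds $1/2$. We give a short, self-contained proof of this theorem. It rests on a change of variable that makes the pressure constraints convex.

In the same setting, the proof covers every probability level in $(0,1)$ and every load density whose reciprocal is convex, in particular every log-concave density. An example shows that uniqueness can fail for other distributions.

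**Keywords:** Gas Transport; Compressor Location; Probabilistic Constraints; Uniqueness; Convex Measures

**Subject Classification:** 90C15, 90B15.

## 1 Introduction and Motivation

Friction makes the pressure in a gas pipe fall, and a compressor restores it. Its placement involves a conflict. Near the inlet it acts on gas that is still at high pressure, so a small compression ratio is enough. However, at low demand it may then push the pressure above the upper bound. Since the demand is unknown when the station is built, one requires the bounds to hold with a prescribed probability $\alpha$.

The design of a trunkline for a known flow rate is studied in [1]. For compressors at fixed positions on a tree, a logarithmic change of variables is used in [8] to obtain a convex problem. Stationary networks with random loads are treated e.g. in [4, 5]. The location problem with random loads was posed by Gugat, Schuster and Sokolowski [6]. For a single pipe they prove existence [6, Theorem 10] and, for Gaussian loads and $\alpha>1/2$, uniqueness [6, Theorem 11]. All numbers and comparisons refer to the preprint version of [6].

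Their uniqueness proof, the only earlier one we know, has four parts and a preparatory lemma on the activity of the probabilistic constraint. It computes the endpoints of the intervals of admissible loads for two optimal locations and for a third one between them. It compares these endpoints case by case, according to which pressure bounds determine them. Finally it gains probability from the shape of the Gaussian distribution function on each side of the mean, which is where $\alpha>1/2$ is needed.

In this paper we keep from [6] the idea of a contradiction at an intermediate location, that location itself, and the distinction whether the compressor could operate at the inlet. Two observations replace the rest.

- If the compressor cannot operate at the inlet, the pressure constraints are convex in the load and $t=x^{-1/2}$, where $x$ is the location. So admissible loads can be averaged, and no endpoints have to be compared.
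- The lower bound at the outlet is *strictly* convex in $t$. So averaging leaves spare pressure, and the control can be reduced at once. No gain in probability and no activity lemma are needed.

From the distribution we then need only that averaging two intervals of probability at least $\alpha$ gives another such interval. This is a one-dimensional case of a theorem of Borell [2]. We include the short classical proof by parametrization with respect to mass, which goes back to Henstock and Macbeath [7] (see also [3]). Combining such inequalities with convex constraints is Prékopa's approach to probabilistic constraints [9]. No result from these sources or from [6] is used without proof.

Section 2 contains the model, the proofs and the example. Section 3 lists some open questions.

## 2 Optimal Compressor Location on a Single Pipe

We use the stationary model of [6]. Let a pipe length $L>0$, a friction constant $\phi>0$, pressure bounds $0<p_{\min}<p_{\max}$, an inlet pressure $p_0\in[p_{\min},p_{\max}]$ and a level $\alpha\in(0,1)$ be given.

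Under a load $b\in\mathbb R$ the squared pressure falls by $\phi\,b|b|$ per unit length. A compressor at $x\in[0,L]$ multiplies it by the control $u\ge1$. Hence the squared pressure is

$$w=p_0^2-\phi\,b|b|\,x$$

just before the compressor, $uw$ just after it, and

$$z=uw-\phi\,b|b|\,(L-x)=up_0^2-\phi\,b|b|\,\bigl(L+(u-1)x\bigr)$$

at the outlet. Let $M(u,x)$ be the set of loads $b$ that satisfy

$$\text{(A)}\ \ w\ge p_{\min}^2,\qquad \text{(B)}\ \ uw\le p_{\max}^2,\qquad \text{(C)}\ \ z\ge p_{\min}^2,\qquad \text{(D)}\ \ z\le p_{\max}^2 .$$

Both $w$ and $z$ are continuous and monotone in $b$, and (C), (D) bound $b$. So $M(u,x)$ is a compact interval, possibly empty. For a random load $\xi$, problem (OPT 2) of [6] reads

$$\text{(OPT)}\qquad\left\{\begin{aligned}\min_{u,\,x}\quad&u^2,\\ \text{s.t.}\quad&\mathbb P\bigl(\xi\in M(u,x)\bigr)\ge\alpha,\\ &u\ge1,\quad x\in[0,L].\end{aligned}\right.$$

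### 2.1 Existence and Uniqueness of the Optimal Location

We begin with existence, which holds for every distribution of $\xi$.

**Theorem 1.** *Assume that (OPT) has a feasible pair.*

*(i) If $(1,x)$ is feasible for some $x$, the solutions of (OPT) are the pairs $(1,x)$ with $x\in[0,L]$.*

*(ii) If $(1,x)$ is infeasible for some $x\in[0,L]$, then (OPT) has a solution, and the optimal control satisfies $u^*>1$.*

*Proof.* By (A) and (B), feasible pairs satisfy $u\le p_{\max}^2/p_{\min}^2$. Let feasible pairs $(u_k,x_k)$ converge to $(u,x)$. By continuity, a load that lies in infinitely many $M(u_k,x_k)$ lies in $M(u,x)$. Fatou's lemma therefore gives

$$\mathbb P\bigl(\xi\in M(u,x)\bigr)\ge\limsup_{k\to\infty}\mathbb P\bigl(\xi\in M(u_k,x_k)\bigr)\ge\alpha .$$

So the feasible set is compact and a solution exists.

For $u=1$ the value $z$ does not depend on $x$, and $w$ lies between $p_0^2$ and $z$. Thus (C) and (D) imply (A) and (B), and $M(1,x)$ does not depend on $x$. Both statements follow. $\square$

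For uniqueness we impose the following condition.

**(H)** The load $\xi$ has a density $\rho$ that is positive on an open interval $J\subseteq\mathbb R$ and zero elsewhere, and $1/\rho$ is convex on $J$.

Every Gaussian density satisfies (H) with $J=\mathbb R$, since $1/\rho$ is then the exponential of a convex function. For the same reason every log-concave density satisfies (H), up to its values at the endpoints of $J$.

**Lemma 2** (cf. [2, 7]). *Assume (H). If the compact intervals $I_1,I_2$ each contain $\xi$ with probability at least $\alpha$, then so does*

$$I=\bigl\{\tfrac12(b_1+b_2)\ \big|\ b_1\in I_1,\ b_2\in I_2\bigr\}.$$

*Proof.* By (H), $\rho$ is continuous on $J$, so the distribution function $F$ maps $J$ diffeomorphically onto $(0,1)$. For $0<s<\alpha$ and $i=1,2$ put

$$\beta_i(s)=F^{-1}\bigl(F(\min I_i)+s\bigr)\in I_i,\qquad \beta=\tfrac12(\beta_1+\beta_2).$$

Then $\beta$ takes values in $I$, and the convexity of $1/\rho$ gives

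$$\beta'=\frac12\left(\frac1{\rho(\beta_1)}+\frac1{\rho(\beta_2)}\right)\ge\frac1{\rho(\beta)} .$$

Hence $\mathbb P(\xi\in I)\ge\int_0^\alpha\rho(\beta(s))\,\beta'(s)\,ds\ge\alpha$. $\square$

We can now prove the main result. For Gaussian $\xi$ and $\alpha>1/2$ it is [6, Theorem 11].

**Theorem 3.** *Let $\alpha\in(0,1)$ and let $\xi$ be Gaussian or, more generally, satisfy (H). Assume that (OPT) has a feasible pair and that $(1,x)$ is infeasible for some $x\in[0,L]$. Then (OPT) has exactly one solution $(u^*,x^*)$, and $u^*>1$.*

*Proof.* By Theorem 1 a solution exists, and all solutions have the same control $u=u^*>1$. It remains to show that the location is unique. We first note that an optimal control leaves no spare pressure at the outlet:

> $(*)$ There is no $x\in[0,L]$ with a compact interval $I\subseteq M(u,x)$ such that $\mathbb P(\xi\in I)\ge\alpha$ and (C) is strict on $I$.

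Otherwise, decrease $u$ slightly. This leaves $w$ unchanged, and since $w>0$ on $I$, it lowers $uw$ and $z$. So (A), (B) and (D) still hold on $I$, and so does (C) by compactness. This contradicts the minimality of $u$.

*Part I: the case $up_0^2\le p_{\max}^2$.* Suppose that $x>0$ is optimal, and let $b\in M(u,x)$. Move the compressor to $0$. Then $w$ becomes $p_0^2$, so (A) and (B) hold. The outlet value $z$ becomes

$$up_0^2-\phi\,b|b|\,L=(1-\theta)\,up_0^2+\theta z,\qquad\theta=\frac{L}{L+(u-1)x}\in(0,1).$$

This lies in $(p_{\min}^2,p_{\max}^2]$, because $up_0^2\in(p_{\min}^2,p_{\max}^2]$ and $z\in[p_{\min}^2,p_{\max}^2]$. So the location $0$ and the interval $I=M(u,x)$ contradict $(*)$. Hence $0$ is the only optimal location.

*Part II: the case $up_0^2>p_{\max}^2$.* Now (B) forces $x>0$ and $b>0$. Then $z\le uw$, so (D) follows from (B). With $t=x^{-1/2}$, solving (B), (A) and (C) for $b$ shows that $b\in M(u,x)$ if and only if

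$$c_1t\le b\le c_2t\qquad\text{and}\qquad b\le h(t):=\frac{c_3\,t}{\sqrt{Lt^2+u-1}},\tag{1}$$

where

$$c_1=\sqrt{\frac{p_0^2-p_{\max}^2/u}{\phi}}>0,\qquad c_2=\sqrt{\frac{p_0^2-p_{\min}^2}{\phi}},\qquad c_3=\sqrt{\frac{up_0^2-p_{\min}^2}{\phi}}>0 .$$

The last inequality in (1) is (C). The function $h$ is strictly concave for $t>0$, since $u>1$ and

$$h'(t)=c_3\,(u-1)\,(Lt^2+u-1)^{-3/2}.$$

Suppose that $x_1\ne x_2$ are both optimal. Put $t_i=x_i^{-1/2}$, $I_i=M(u,x_i)$ and $t=\frac12(t_1+t_2)$. The location $x=t^{-2}$ lies between $x_1$ and $x_2$. For $b=\frac12(b_1+b_2)$ with $b_i\in I_i$, averaging (1) gives

$$c_1t\le b\le c_2t\qquad\text{and}\qquad b\le\tfrac12\bigl(h(t_1)+h(t_2)\bigr)<h(t).$$

So the compact interval $I=\frac12(I_1+I_2)$ is contained in $M(u,x)$, and (C) is strict on $I$. By Lemma 2, $\mathbb P(\xi\in I)\ge\alpha$. This contradicts $(*)$. $\square$

**Remark 4.** The location in Part II equals $4x_1x_2/(\sqrt{x_1}+\sqrt{x_2})^2$, which is the point found in [6, equation (30)]. Condition (H) is used only to apply Lemma 2 at the end of Part II. In particular, if $u^*>1$ and $u^*p_0^2\le p_{\max}^2$, the inlet is the unique optimal location for every distribution of the load.

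### 2.2 An Example with Two Optimal Locations

The following example, which is not needed for the proof, shows that (H) cannot simply be dropped. Let $\phi=L=p_{\min}=1$, $p_0=p_{\max}=2$ and $\alpha=2/3$. Let $\xi$ take three positive values with squares $4$, $14/3$ and $49/10$, each with probability $1/3$. Table 1 shows that $(2,1/2)$ and $(2,3/7)$ are feasible.

| $x$ | $b^2$ | $w$ | $uw$ | $z$ |
|---|---|---|---|---|
| $1/2$ | $4$ | $2$ | $4$ | $2$ |
| $1/2$ | $14/3$ | $5/3$ | $10/3$ | $1$ |
| $3/7$ | $14/3$ | $2$ | $4$ | $4/3$ |
| $3/7$ | $49/10$ | $19/10$ | $19/5$ | $1$ |

Table 1: Squared pressures for the control $u=2$

Now let $(u,x)$ be any feasible pair. The interval $M(u,x)$ contains two neighbouring values of $\xi$, with squares $y<y'$. Condition (B) for the smaller load gives $x\ge4(u-1)/(uy)$. Inserting this in (C) for the larger load yields

$$\psi(u):=4u-1-y'-4\,\frac{y'}{y}\,\frac{(u-1)^2}{u}\ge0 .$$

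For both choices of $(y,y')$ we have $\psi(2)=0$ and $y'/y\le7/6$. Thus $\psi'(u)=4-4(y'/y)(1-u^{-2})\ge1/2$ on $[1,2]$, which forces $u\ge2$. So both $(2,1/2)$ and $(2,3/7)$ solve (OPT).

## 3 Conclusion and Open Problems

For a single pipe on which compression is necessary and the constraints can be met, the optimal compressor location is unique at every probability level in $(0,1)$, provided that the load satisfies (H). The proof reduces to the strict concavity of one explicit function and an averaging inequality for intervals.

We have not treated networks. There the admissible loads form a subset of a higher-dimensional space, and several locations interact. It would be interesting to know for which graphs a change of variables like (1) exists. The same question can be asked for compressor costs that depend on the flow.
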